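# Global convergence of the shifted economy BFGS methods without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlček and Lukšan (2023) proved that their class of limited-memory shifted economy BFGS methods converges on uniformly convex functions. We study the same class, with Wolfe steps, on convex functions that are bounded below and have a Lipschitz gradient. If the dimension $N$ or the memory $m$ is at most two, every method of the class gives $\min_{i<k}|g_i|=O(k^{-1/2})$. For arbitrary $N$ and $m$ the same holds under a lower bound on one free update parameter, which can be enforced at negligible cost. In both cases the error in function value is $O(1/k)$ if the initial level set is bounded. The threshold is exact when the class contains the ordinary shifted BFGS update: for all $N,m\ge3$ we construct a convex function, with an unbounded level set, and admissible parameters for which the method fails with exact line searches. For uniformly convex functions with condition number $K$, every method of the class needs only $O(K^2\ln(1/\varepsilon))$ iterations, independently of $N$.

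**Keywords:** Unconstrained minimization, limited-memory methods, shifted variable metric methods, convex functions, global convergence, counterexample

## 1 Introduction

We consider variable metric (VM) line search methods for the problem
$$\min f(x):\ x\in\mathcal R^N .$$
With $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, such a method sets $x_{k+1}=x_k+s_k$, $s_k=-t_kH_kg_k$. The matrix $H_k$ is positive definite, and $t_k>0$ satisfies the Wolfe conditions
$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.1}$$
where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We put $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. Within one iteration the index $k$ is dropped, and $+$, $-$ stand for $k+1$, $k-1$.

The shifted economy BFGS methods of Vlček and Lukšan [13], which build on [12], take $H_k$ to be a multiple of $I$ plus a matrix of rank at most $m$. A direction then costs about half as many multiplications as in the L-BFGS method. Theorem 6.1 of [13] states that $g_k\to0$ if all eigenvalues of the Hessian lie in an interval $[\underline G,\overline G]$ with $\underline G>0$. Its proof bounds the condition number of every $H_k$. The iteration bound that follows from this proof contains the term $NK^{2m+1}\ln(1/\varepsilon)$, where $K=\overline G/\underline G$, and nothing follows for $\underline G=0$.

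The full BFGS method does not need uniform convexity. This was shown by Powell [11], and rates were recently given by Ding, Jin, Yang and Zhou [5]. For L-BFGS, the classical theorem [8] assumes uniform convexity. The results of Mannel [9] and Li [6] cover nonconvex functions, but rely on discarding pairs with unsuitable curvature. These analyses use the BFGS update of the whole matrix, so they do not apply to the methods of [13], which need not even satisfy the secant condition. We know of no extension of Theorem 6.1 of [13] to general convex functions without restarts.

Section 2 recalls the method. In Section 3 we show that a suitable measure of the stored matrix contracts whenever an iteration makes little progress. In Section 4 we deduce convergence and rates for smooth convex functions, if $\min[N,m]\le2$ or if one scalar sequence is bounded. The second case contains Theorem 6.1 of [13] and reduces its iteration bound to $O(K^2\ln(1/\varepsilon))$. In Section 5 we show that for $\min[N,m]\ge3$ some admissible choices of parameters fail.

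## 2 The generalized shifted economy BFGS method

Fix $m\ge1$, $\kappa>0$, $\delta_0\in(0,1)$ and $\delta_1>0$. Let $\varphi$ be the angle between $s$ and $y$. Following (5.9) and (5.12) of [13], define
$$\mu=\Big(1+\max\big[\sqrt{\delta_0},\sin\varphi\big]\Big)^{-\kappa},\quad \sigma=\frac{\mu b}{|y|^2},\quad \tilde s=s-\sigma y,\quad \tilde b=\tilde s^Ty=(1-\mu)b. \tag{2.1}$$

**Algorithm 1**

*Step 1: Initiation.* Choose $x_0$ and put $H_0=I$, $a_1=\dots=a_m=0$.

*Step 2: Line search.* Stop if $g=0$. Otherwise find $s=-tHg$ satisfying (1.1), evaluate (2.1) and choose any $\beta,\gamma\ge\delta_1\tilde b$.

*Step 3: Update.* With $P=I-y\tilde s^T/\beta$ put
$$a_1^+=\tilde s/\sqrt\gamma,\qquad a_{j+1}^+=P^Ta_j\quad(1\le j<m), \tag{2.2}$$
$A_+=\sum_ja_j^+(a_j^+)^T$ and $H_+=\sigma I+A_+$. Go to Step 2.

This is Algorithm 1 of [13], written by means of relation (6.1) of that report. Our $m$ is the maximum memory, denoted there by $\hat m$. We call the vectors $a_j$ the *columns*; they are needed only for the analysis. The choice $\beta=\gamma=\tilde b$ is the ordinary shifted BFGS update. The experiments in [13] use $\beta=\gamma=b$, $\delta_1=1$ and $\kappa=2.1$.

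**Assumption 2.1.** The function $f$ is convex and bounded below, and $\nabla f$ is Lipschitz continuous with constant $L$.

In Sections 2–4 this assumption is in force, and we consider iterations with $g_k\ne0$. Scaling $H_0$ only rescales $t_0$, so in these sections we take $H_0=\sigma_{-1}I$ with $\sigma_{-1}=1/L$. Denote
$$\underline\mu=2^{-\kappa},\qquad\overline\mu=(1+\sqrt{\delta_0})^{-\kappa},\qquad\omega=\max\Big[1,\frac1{\delta_1(1-\overline\mu)}\Big],$$
$$p_k=\frac{L(g_k^Ts_k)^2}{b_k|g_k|^2},\qquad \Gamma_k=\frac{\sigma_k^2|y_k|^2}{\gamma_k},\qquad W=\sqrt{L/b}\;s,\qquad e=\frac g{|g|}.$$
The quantity $p_k$ and the estimate (2.4) below are also used in [5].

**Lemma 2.1.** *We have $\underline\mu\le\mu\le\overline\mu$, $|y|^2\le Lb$, $\sigma\ge\underline\mu/L$, $b/\beta\le\omega$, $b/\gamma\le\omega$, $|\tilde s|\le|s|$ and $|W|\ge1$. Moreover,*
$$W=-\sqrt p\;He/(e^THe), \tag{2.3}$$
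$$p\le\frac{L(f-f_+)}{\varepsilon_1(1-\varepsilon_2)|g|^2}. \tag{2.4}$$

**Proof.** The inequality $|y|^2\le Lb$ holds for every convex function with an $L$-Lipschitz gradient [10, Theorem 2.1.5]. It gives the bound on $\sigma$ and, with $b\le|s||y|$, also $|W|\ge1$. Further, $|\tilde s|^2=|s|^2-(2-\mu)\sigma b$. The other bounds and (2.3) follow from the definitions. Finally, (1.1) gives $b\ge(1-\varepsilon_2)|g^Ts|$ and $f-f_+\ge\varepsilon_1|g^Ts|$, hence (2.4). □

## 3 Estimates of the stored matrices

Determinants are a classical tool in the analysis of VM methods [11], [2]. Here we apply them to a weighted version of the low-rank part $A$, rather than to $H$.

**Lemma 3.1.** *Let $X$ be symmetric positive semidefinite, $0<\lambda\le L$ and $\bar X=P^TXP+(\lambda/\gamma)\tilde s\tilde s^T$. Put $Q=(I+X)^{-1}$, $\xi=W^TQW$, $q=y^TQy/|y|^2$, $\rho=b/\beta$ and*
$$\eta=\big(q(1-\rho)^2+(1-q)(1-\rho+\rho\mu)^2\big)^{1/2}.$$
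*Then*
$$\frac{\det(I+\bar X)}{\det(I+X)}\le\big(\eta+\omega\sqrt\xi\big)^2+2\omega\xi+2\lambda\Gamma_k. \tag{3.1}$$
*Always $\eta\le\omega$. If*
$$\kappa>1,\qquad\tilde b\le\beta\le b, \tag{3.2}$$
*then $\eta\le r+\sqrt{\xi/\delta_0}$, where $r=\max[\overline\mu,1/\kappa]<1$.*

**Proof.** (i) With $v=Xy/\beta$ and $\nu=\lambda/\gamma+y^TXy/\beta^2$ we have $\bar X=X+\nu\tilde s\tilde s^T-v\tilde s^T-\tilde sv^T$. By the determinant formula for a rank-two correction, the left side of (3.1) equals
$$(1-v^TQ\tilde s)^2+(\nu-v^TQv)\,\tilde s^TQ\tilde s .$$
Put $h=y^T(I-Q)y=(1-q)|y|^2$. Since $XQ=X-XQX=I-Q$, this expression is $|z|^2+(\lambda/\gamma)\tilde s^TQ\tilde s$, where
$$z=\Big(1-\frac{y^T(I-Q)\tilde s}\beta,\ \frac{\sqrt h}\beta Q^{1/2}\tilde s\Big)\in\mathcal R^{1+N}.$$
Substituting $\tilde s=s-\sigma y$, we get $z=z'+z''$ with
$$z'=\Big(1-\rho+\rho\mu(1-q),\ -\frac{\sigma\sqrt h}\beta Q^{1/2}y\Big),\qquad z''=\frac1\beta\big(y^TQs,\ \sqrt h\,Q^{1/2}s\big).$$
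Here $|z'|^2=(1-\rho+\rho\mu(1-q))^2+\rho^2\mu^2q(1-q)=\eta^2$. The Schwarz inequality gives $|z''|^2\le|y|^2s^TQs/\beta^2\le\omega^2\xi$. Finally,
$$(\lambda/\gamma)\tilde s^TQ\tilde s\le(2\lambda/\gamma)\big(s^TQs+\sigma^2|y|^2\big)\le2\omega\xi+2\lambda\Gamma_k .$$
This proves (3.1). The bound $\eta\le\omega$ follows from $0<\rho\le\omega$ and $\omega\ge1$.

(ii) Let (3.2) hold, so that $1\le\rho\le1/(1-\mu)$. As $\eta^2$ is convex in $\rho$, its values at the endpoints give
$$\eta\le\max\big[\mu,\ \sqrt q\,\mu/(1-\mu)\big].$$
Splitting $y$ into components orthogonal and parallel to $s$, we obtain
$$\sqrt q\le\sin\varphi+\frac{b\,|Q^{1/2}s|}{|s|^2|y|}\le\sin\varphi+\frac{|y|\,|Q^{1/2}s|}b\le\sin\varphi+\sqrt\xi .$$
By Bernoulli's inequality, $\mu/(1-\mu)\le1/(\kappa\max[\sqrt{\delta_0},\sin\varphi])$. The last assertion follows. □

**Lemma 3.2.** *Let $0<\lambda\le L$, $0<\tau\le1$, $X=\lambda\sum_j\tau^ja_ja_j^T$ and $\Phi=\det(I+X)$. Then, with $\xi$ from Lemma 3.1,*
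$$\Phi_+/\Phi\le2\omega^2\tau(1+\lambda\Gamma_k)+5\omega^2\xi,\qquad\xi\le\Big(1+\frac L{4\underline\mu\lambda\tau^m}\Big)p. \tag{3.3}$$
*If $\tau=1$ and (3.2) holds, then*
$$\Phi_+/\Phi\le r+2\lambda\Gamma_k+C\xi, \tag{3.4}$$
*where $C$ depends only on $\kappa,\delta_0,\delta_1$.*

**Proof.** By (2.2), $X_+\preceq\tau\bar X$. The polynomial $\det(I+\tau\bar X)$ in $\tau$ has nonnegative coefficients and constant term 1. Hence $\Phi_+\le1+\tau\det(I+\bar X)$. Since $Q\succeq I/\Phi$, we also have $1\le|W|^2\le\xi\Phi$. Therefore
$$\Phi_+/\Phi\le\xi+\tau\det(I+\bar X)/\det(I+X).$$
Lemma 3.1 now gives the first inequality in (3.3). It also gives (3.4), because $(r+t)^2\le r+t^2/(1-r)$ for all $t$.

To estimate $\xi$, put $\lambda'=\lambda\tau^m$ and $\alpha=e^TAe$. Then $Q\preceq(I+\lambda'A)^{-1}$. For $t\ge0$,
$$\frac{(\sigma_-+t)^2}{1+\lambda't}\le\sigma_-^2+2\sigma_-t+\frac t{\lambda'} .$$
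Applying this to the eigenvalues of $A$ and using (2.3), we get
$$\xi\le p\,\frac{\sigma_-^2+2\sigma_-\alpha+\alpha/\lambda'}{(\sigma_-+\alpha)^2}\le p\Big(1+\frac1{4\lambda'\sigma_-}\Big).$$
It remains to use $\sigma_-\ge\underline\mu/L$. □

For small dimension or small memory, a different function removes the term $\Gamma_k$. We write $|u\wedge v|=(|u|^2|v|^2-(u^Tv)^2)^{1/2}$, which is the spectral norm of $uv^T-vu^T$.

**Lemma 3.3.** *Let $\min[N,m]\le2$. There are numbers $\Phi_k\ge1$ with $\Phi_0=1$ and $\Phi_+/\Phi\le1/2+Cp$, where $C$ depends only on $m,\kappa,\delta_0,\delta_1$.*

**Proof.** Put $\ell_j=\sqrt L|a_j|$, except that for $m=2$ we put
$$\ell_2=\sqrt L\big(|a_2|+|a_1\wedge a_2|/\sqrt{\sigma_-}\big).$$
Let $\Lambda=1+\sum_j\ell_j$, $\alpha_j=a_j^Te$ and $h=\sigma_-+\sum_j\alpha_j^2$. By (2.3),
$$W=-\frac{\sqrt p}h\Big(\sigma_-e+\sum_j\alpha_ja_j\Big),\qquad\frac{|\alpha_j|}h\le\frac1{\sqrt{\sigma_-}}\le\sqrt{L/\underline\mu}. \tag{3.5}$$

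(i) We claim that
$$\sqrt L\,|W\wedge a_j|\le2\sqrt p\,\Lambda\qquad(1\le j<m). \tag{3.6}$$
For $m=1$ there is nothing to prove. For $m=2$, (3.5) gives
$$|W\wedge a_1|\le\sqrt p\,\big(|a_1|+|a_1\wedge a_2|/\sqrt{\sigma_-}\big).$$
For $N\le2$ we have $|a_i\wedge a_j|\le|\alpha_i||a_j|+|\alpha_j||a_i|$ and $|\alpha_i\alpha_j|\le h$. Thus (3.5) gives $|W\wedge a_j|\le\sqrt p\,(|a_j|+\sum_i|a_i|)$. This proves (3.6).

(ii) By (3.5) and Lemma 2.1, $1\le|W|\le\sqrt{p/\underline\mu}\,\Lambda$ and $\ell_1^+\le\sqrt\omega|W|$. With $\rho=b/\beta$, the identity
$$P^Tv=\Big((1-\rho)I+\rho\mu\frac{yy^T}{|y|^2}\Big)v+\frac\rho b\,(vs^T-sv^T)y$$
shows that $|P^Ta_j|\le\omega(|a_j|+|W\wedge a_j|)$. For $m=2$ we also have
$$\frac{|a_1^+\wedge a_2^+|}{\sqrt\sigma}=\frac{|\tilde s\wedge a_1|}{\sqrt{\gamma\sigma}}\le\sqrt\omega\Big(\frac{|W\wedge a_1|}{\sqrt{\underline\mu}}+|a_1|\Big).$$
Together with (3.6), these estimates give a constant $C_1\ge1$ such that
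$$1+\ell_1^+\le C_1\sqrt p\,\Lambda,\qquad\ell_{j+1}^+\le C_1\ell_j+C_1\sqrt p\,\Lambda\quad(1\le j<m).$$

(iii) Put $\tau=1/(2C_1)$ and $\Psi=1+\sum_j\tau^j\ell_j$. Then $\Psi_+\le(1/2+mC_1\tau^{-m}\sqrt p)\Psi$, and we can take $\Phi=\Psi^2$. □

## 4 Global convergence

Denote $\Delta_k=f_k-\inf f$. Inequality (4.1) below says that, on average, an iteration is as productive as a gradient step with stepsize of order $1/\bar L$. The passage from such an inequality to rates is standard, cf. [5].

**Theorem 4.1.** *Let $f$ satisfy Assumption 2.1, and suppose that one of the following holds for Algorithm 1:*

*(a) $\min[N,m]\le2$; in this case put $\bar L=L$.*

*(b) $\gamma_k\ge\sigma_k^2|y_k|^2/\Gamma$ for some $\Gamma>0$ and all $k$; in this case put $\bar L=L(1+L\Gamma)$.*

*Then there is $c>0$, depending only on $m,\kappa,\delta_0,\delta_1,\varepsilon_1,\varepsilon_2$, such that for every $k\ge1$ before termination*
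$$\sum_{i<k}\frac{f_i-f_{i+1}}{|g_i|^2}\ge\frac{ck}{\bar L}. \tag{4.1}$$
*In case (b), $c$ can be taken independent of $m$ if (3.2) holds in all iterations. Consequently:*

1. *$\min_{i<k}|g_i|^2\le\bar L\Delta_0/(ck)$.*
2. *If the set $\{x:f(x)\le f_0\}$ has finite diameter $R$, then $|g_k|^2/(2L)\le\Delta_k\le\bar LR^2/(ck)$.*
3. *If $|g_i|^2\ge2\underline G\Delta_i$ for some $\underline G>0$ and all $i$, then $\Delta_k\le\Delta_0\exp(-2c\underline Gk/\bar L)$.*

**Proof.** (i) In each case there are numbers $\Phi_k\ge1$ with $\Phi_0=1$, and constants $\bar r<1$ and $C$, such that
$$\Phi_{k+1}/\Phi_k\le\bar r+C(\bar L/L)p_k. \tag{4.2}$$
In case (a) this is Lemma 3.3. In case (b) we have $\Gamma_k\le\Gamma$. We use (3.3) with $\lambda=L/(1+L\Gamma)$ and $\tau=1/(8\omega^2)$, which gives $\bar r=1/2$. If (3.2) holds, we use instead (3.4) and the bound on $\xi$ in (3.3), with $\tau=1$ and $\lambda=(1-r)L/(4(1+L\Gamma))$. Then $\bar r=(1+r)/2$, and $C$ does not depend on $m$.

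(ii) Multiplying the inequalities (4.2) and using $\ln t\le t-1$, we obtain
$$0\le\ln\Phi_k\le-(1-\bar r)k+C(\bar L/L)\sum_{i<k}p_i .$$
By (2.4), this implies (4.1).

(iii) Assertion 1 is immediate. In assertion 2, convexity gives $\Delta_i\le R|g_i|$, so the $i$-th term of (4.1) is at most $R^2(1/\Delta_{i+1}-1/\Delta_i)$. In assertion 3, this term is at most $\ln(\Delta_i/\Delta_{i+1})/(2\underline G)$. Both sums telescope. The bound $|g_k|^2\le2L\Delta_k$ follows from $f(x_k-g_k/L)\le f_k-|g_k|^2/(2L)$. □

Condition (b) can be met within the original class. For $\delta_1\le1$ and any fixed $\Gamma>0$, take
$$\beta=b,\qquad\gamma=\max\big[b,\ \sigma^2|y|^2/\Gamma\big]. \tag{4.3}$$
This needs no knowledge of $L$, no additional vector operation, no restart and no skipped update. Under the hypothesis of [13], condition (b) holds automatically.

**Corollary 4.1.** *Let $f$ be twice differentiable, with all eigenvalues of its Hessian in $[\underline G,\overline G]$, $\underline G>0$, and let $K=\overline G/\underline G$. Then for all $N$, $m$ and all admissible $\beta_k,\gamma_k$,*
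$$|g_k|^2/(2\overline G)\le\Delta_k\le\Delta_0\exp\big(-ck/(\omega K^2)\big).$$
*The constant $c$ is independent of $f$ and $N$. Under (3.2), in particular for the parameters tested in [13], it is also independent of $m$.*

**Proof.** We have $\underline G|s|^2\le b\le|s||y|$, so $b/|y|^2\le1/\underline G$. Hence $\Gamma_k=\mu\sigma b/\gamma\le\omega/\underline G$. Apply assertion 3 of Theorem 4.1 with $L=\overline G$ and $\bar L\le2\omega K\overline G$. □

Without any restriction on the parameters, failure is possible only if the shifts grow without bound in geometric mean.

**Theorem 4.2.** *Let $f$ satisfy Assumption 2.1 and let Algorithm 1 generate an infinite sequence with $\liminf_k(\sigma_0\cdots\sigma_{k-1})^{1/k}<\infty$. Then $\liminf_k|g_k|=0$.*

**Proof.** Suppose that $\liminf|g_k|>0$. Then $p_k\to0$ by (2.4). For any fixed $\tau\in(0,1]$, (3.3) with $\lambda=L$ gives a constant $C_\tau$ such that
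$$1\le\prod_{i<k}(1+L\Gamma_i)(2\omega^2\tau+C_\tau p_i).$$
The geometric means of the numbers $1+L\Gamma_i$ thus have lower limit at least $1/(2\omega^2\tau)$. Since $\tau$ is arbitrary, they tend to infinity. This contradicts the hypothesis, because $1+L\Gamma_i\le(\omega+1/\underline\mu)L\sigma_i$. □

## 5 Nonconvergence for $N\ge3$ and $m\ge3$

We now show that case (a) of Theorem 4.1 cannot be extended. We first prescribe steps and gradients and then interpolate a function. This strategy is familiar from counterexamples for the BFGS and DFP methods [3], [4], [7]. The mechanism here is specific to the shift: a large $\sigma$ gives a new column a large component transversal to the step, and a later update uses this component to lengthen the column.

Let $N=3$ and $m\ge3$, and put $u=-Hg/(g^THg)$. A *run* is obtained from $g_0$ and $H_0=I$ by choosing in each iteration a nonzero vector $g_+\perp u$ and numbers
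$$b>0,\qquad0<\rho\le1/(1-\mu),\qquad0\le\rho'\le1.$$
We then set $s=bu$, $\beta=b/\rho$, $\gamma=b/\rho'$. Since $y^Tu=1$, we have $s^Ty=b$, and $\beta,\gamma\ge\tilde b$. The value $\rho'=0$ creates a zero column. It is not admissible in Algorithm 1 and will be removed by a perturbation.

Put $\tilde u=u-\mu y/|y|^2$ and $\chi=g_+^T\tilde u$. The new column is $\sqrt{\rho'b}\,\tilde u$, and an old column $v$ is transformed according to
$$v^+=v-\rho(y^Tv)\tilde u,\qquad g_+^Tv^+=g^Tv+(1-\rho\chi)y^Tv. \tag{5.1}$$

The *frame* of an iteration $k\ge1$ is the orthonormal basis defined by
$$e_3=g/|g|,\qquad|g|u=Ue_1-e_3\quad(U>0),\qquad e_2=e_3\times e_1 .$$
We write $e_j^l$ and $U_l$ when the iteration $l$ has to be indicated. In coordinates of the frame, with sums taken over the columns,
$$\sum v_2v_3=0,\qquad U=-\frac{\sum v_1v_3}{\sigma_-+\sum v_3^2}. \tag{5.2}$$
An iteration $k\ge1$ will be specified by $\rho,\rho'$ and three numbers $T,\alpha,\zeta$, through
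$$b=|g|^2/T^2,\qquad g_+=|g|\,\big((1+\zeta)/U,\ \alpha,\ 1+\zeta\big). \tag{5.3}$$
The resulting shift, columns and frame do not depend on $|g|$. When computing a single iteration we may therefore take $|g|=1$. Then
$$y=\big((1+\zeta)/U,\ \alpha,\ \zeta\big),\qquad\chi=-\mu\big(1+\zeta/|y|^2\big).$$
The *tilted frame* consists of the unit vectors along $(1,0,-1/U)$, $(0,1,0)$ and $(1/U,0,1)$.

Below, $\Theta(Y)$ denotes a quantity between two positive constant multiples of $Y$, and $\sim Y$ denotes $Y(1+o(1))$ as $T\to\infty$. All constants depend only on $m,\kappa,\delta_0$, and all estimates are uniform in $U$ in the stated ranges.

**Lemma 5.1.** *Let $U\ge T^{10}$ and let every column satisfy $v_3=O(|v_1|/U)$. Consider the **holding step** $\alpha=0$, $\zeta=-1/T$, $\rho=1/\chi$, $\rho'=0$. Then $\rho=\Theta(1/T)$ and $\sigma\sim\mu$. In the tilted frame, $v^+$ has coordinates $(\sim v_1,\ v_2,\ v_3|g|/|g_+|)$.*

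**Proof.** Take $|g|=1$. We have $|y|\sim1/T$, $\chi\sim\mu T$, $\tilde u=(\sim U,0,O(T))$ and $y^Tv=O(|v_1|/U)$. By (5.1), $v^+=(\sim v_1,v_2,O(|v_1|/U))$ in the old frame, and $g_+^Tv^+=v_3$. □

Let $F=(1,0,0)$ and $E=(0,0,1)$ in the standard basis, and put $\bar u_l=u_l+E/8$. Let $T_n=2^nT_0$ and $k_n=m-2+n(m+1)$. In (5.3) we use $T=T_n$ for the iterations $k_n\le l<k_{n+1}$, and $T=T_0$ for $1\le l<k_0$.

A run that has reached $k=k_n$ is called *$n$-regular* if the following hold, with $T=T_n$ and the frame of iteration $k$.

* **(R1)** We have $\rho'_l>0$ for $l<k-m$ and for $l=k-m+2$, and $\rho'_l=0$ for all other $l<k$. The single nonzero column $v$ satisfies $\underline\mu/2<-v_3<2$. Moreover, $\underline\mu/2<\sigma_{k-1}<2$ and $U>T^{20}$.
* **(R2)** The numbers $|g_i-E|$ $(1\le i\le k)$ and $\big|u_l/|u_l|-F\big|$ $(0\le l\le k)$ are less than $10^{-2}-T^{-1/2}$. Also $|y_l|^2<4b_l$ for $l<k$.
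* **(R3)** $g_i^Tu_l<-3/4$ for $1\le i\le l\le k$, and $g_i^T\bar u_l>0$ for $0\le l<i\le k$.
* **(R4)** $g_i^Te_1<0$ and $g_i^T(e_1+e_2/T)<0$ for $1\le i<k$, and $(e_3+4e_2/T)^T\bar u_l>0$ for $0\le l<k$.

Condition (R3) will give convexity, and (R4) serves to propagate it.

**Lemma 5.2.** *Let $T_0$ be sufficiently large. From any $n$-regular run one can obtain an $(n+1)$-regular run without changing iteration $0$ or the iterations $l<k_n-m$.*

**Proof.** Write $k=k_n$, $k'=k_{n+1}$, $T=T_n$, $U=U_k$ and $\theta=T^4/U$. Denote the iterations $k,\dots,k+3$ by $\mathsf A,\mathsf B,\mathsf C,\mathsf D$. Each is computed in its own frame.

(i) *Iteration $\mathsf A$.* By (R1) and (5.2), $v=(\Theta(U),0,-\Theta(1))$. Take $\alpha=T^{-4}$, $\rho=1/2$, $\rho'=1$. We have $\chi<0$ for $\zeta=0$, and $\chi>2$ for $\zeta=-(1+3/\underline\mu)T^{-8}$. By continuity we can choose $\zeta=O(T^{-8})$ with $\chi=2$. Then
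$$\sigma=\Theta(T^6),\qquad\tilde u=(\sim U,-\Theta(T^4),O(1)),\qquad y^Tv\sim v_1/U .$$
The two nonzero columns are now
$$v^+=(\Theta(U),\Theta(T^4),O(1)),\qquad w=\tilde u/T,$$
with $g_+^Tv^+=v_3$ and $g_+^Tw=2/T$. Hence $-A_+g_+=(\Theta(U),\Theta(T^4),O(1))$. In frame $\mathsf A$ we get
$$\begin{aligned}e_1^{\mathsf B}&=(\sim1,\ \Theta(\theta),\ O(1/U)),\\ e_2^{\mathsf B}&=(-\Theta(\theta),\ \sim1,\ O(T^{-4})),\\ e_3^{\mathsf B}&=(\sim1/U,\ \sim T^{-4},\ \sim1).\end{aligned} \tag{5.4}$$
In frame $\mathsf B$ the columns therefore satisfy
$$v_1=\Theta(U),\quad v_3=-\Theta(1),\quad w=(\Theta(U/T),-\Theta(T^3),\Theta(1/T)), \tag{5.5}$$
and (5.2) gives $U_{\mathsf B}=\Theta(U/T^6)$.

(ii) *Iteration $\mathsf B$* is a holding step. By Lemma 5.1, the relations (5.5) and $v_2v_3+w_2w_3=0$ remain true in the tilted frame. So this frame is frame $\mathsf C$. Now $\sigma\sim\mu$, and hence $U_{\mathsf C}=\Theta(U)$.

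(iii) *Iteration $\mathsf C$.* Take $\alpha=1/T$, $\rho=1/(1-\mu)$, $\rho'=0$. The column $v$ was created $m$ iterations earlier, so it leaves the memory in this update.

For $\zeta=O(T^{-2})$ we have $y^Tw=-\Theta(T^2)$. By (5.1), $g_+^Tw^+$ is less than $-1$ for $\zeta=0$ and positive for $\zeta=-(1+3/\underline\mu)T^{-2}$. Choose $\zeta$ between these values with $g_+^Tw^+=-1$. Our choice of $\rho$ gives $y^Tw^+=0$, so also $g^Tw^+=-1$. Since $\tilde u=(\Theta(U),-\Theta(T),O(1))$, we obtain
$$w^+=(\Theta(UT^2),-\Theta(T^3),-1),\qquad\sigma\sim\mu,\qquad u_+=\frac{w^+-\sigma g_+}{1+\sigma|g_+|^2}.$$
Thus $U_{\mathsf D}=\Theta(UT^2)$ and
$$g_{\mathsf C}^Tu_{\mathsf D}\sim-1. \tag{5.6}$$
In frame $\mathsf C$,
$$\begin{aligned}e_1^{\mathsf D}&=(\sim1,\ -\Theta(T/U),\ O(1/U)),\\ e_2^{\mathsf D}&=(\Theta(T/U),\ \sim1,\ \sim-1/T),\\ e_3^{\mathsf D}&=(O(1/U),\ \sim1/T,\ \sim1).\end{aligned} \tag{5.7}$$

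(iv) *Iteration $\mathsf D$ and the rest of the cycle.* The only nonzero column is $w=(\Theta(U_{\mathsf D}),0,-\Theta(1))$. Take $\alpha=0$, $\zeta=1/T$, $\rho=1/(1-\mu)$, $\rho'=1$. Then
$$\sigma\sim\mu,\quad\chi\sim-\mu T,\quad\tilde u=(\sim U_{\mathsf D},0,O(T)),\quad y^Tw\sim w_1/U_{\mathsf D},\quad\rho-1=\Theta(1).$$
Call the new column $v$. By (5.1), in the tilted frame,
$$-w^+=(\Theta(UT^2),0,-\Theta(T)),\qquad v=(\Theta(UT),0,\sim-\mu). \tag{5.8}$$
Whether or not $w^+$ is retained, (5.2) shows that the next frame is the tilted one and that $U_+=\Theta(UT)$.

We finish with $m-3$ holding steps. By Lemma 5.1, each of them tilts the frame and preserves (5.8). The column $w$ leaves the memory in iteration $k+m=k'-1$. Hence only $v$ remains, and $U_{k'}=\Theta(UT)>(2T)^{20}$. The bounds on $v_3$, $\sigma$ and $U$ in (R1) thus hold at $k'$.

During the cycle, $g$ and $u/|u|$ change by $O(1/T)$, and $|y|^2\le(1+o(1))b$. This gives (R2) at $k'$.

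(v) *Conditions (R3) and (R4) for earlier indices.* The tilt in iteration $\mathsf B$ has angle $\Theta(\theta T^2)$, and the tilts from $\mathsf D$ on have angles $O(1/(UT))$. Combining this with (5.4) and (5.7), we get in frame $\mathsf A$
$$\begin{aligned}e_3^{\mathsf C}&=(\Theta(\theta T^2),\ \sim T^{-4},\ \sim1),\\ e_1^l&=(\sim1,\ \Theta(\theta),\ -\Theta(\theta T^2))&&(\mathsf C\le l\le k'),\\ e_2^l&=(O(\theta T),\ \sim1,\ \sim-1/T)&&(\mathsf D\le l\le k'),\\ e_3^l&=(\Theta(\theta T^2),\ \sim1/T,\ \sim1)&&(\mathsf D\le l\le k').\end{aligned} \tag{5.9}$$

Let $1\le i\le k$. By (R4) and (R2),
$$g_i^Tz\le0.9z_3\qquad\text{whenever}\quad0\le z_2\le z_1/T,\quad z_3\le0 .$$
By (5.4) and (5.9), this applies to $e_1^{k'}$ and $e_1^{k'}+e_2^{k'}/(2T)$, both with $z_3<0$. It also applies to each $u_l=(U_le_1^l-e_3^l)/|g_l|$, $k<l\le k'$, with $z_3<-0.9$. Indeed, $|g_{\mathsf B}|u_{\mathsf B}=(\Theta(U/T^6),\Theta(T^{-2}),\sim-1)$, and for $l\ge\mathsf C$ the number $U_l\theta$ is at least of order $T^4$. This proves the required inequalities for these $g_i$.

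Let $l<k$. Then $\bar u_l$ has a positive product with $e_1$ by (R2), with $e_3$ by (R3), and with $e_3+4e_2/T$ by (R4). Hence
$$z^T\bar u_l>0\qquad\text{whenever}\quad z_1\ge0,\quad0\le z_2\le4z_3/T,\quad z_3>0 .$$
This applies to $g_i$ for $k<i\le k'$, and to
$$z^*=e_3^{k'}+4e_2^{k'}/(2T)=(\Theta(\theta T^2),\ \sim3/T,\ \sim1).$$

(vi) *Conditions (R3) and (R4) within the cycle.* Let $k<i<l\le k'$ and $(i,l)\ne(\mathsf C,\mathsf D)$. We claim that $g_i^Te_1^l<0$.

* For $i=\mathsf B$ this follows from (5.4) and (5.9).
* For $i=\mathsf C$, (5.6) gives $g_{\mathsf C}^Te_1^{\mathsf D}=o(1/U_{\mathsf D})$, whereas frame $l$ is tilted from frame $\mathsf D$ by a small angle of at least $\arctan(1/U_{\mathsf D})$.
* For $i\ge\mathsf D$, frame $l$ is obtained from frame $i$ by small tilts.

It follows that $g_i^Tu_l<-g_i^Tg_l/|g_l|^2<-3/4$. The excluded pair is covered by (5.6), and $g_l^Tu_l=-1$. Further, $g_i^Te_2^{k'}$ is negative for $i=\mathsf B,\mathsf C$ and zero for $i\ge\mathsf D$. This gives the first parts of (R3) and (R4).

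Now let $k\le l<k'$, and let $z$ be $z^*$ or one of the vectors $g_i$, $l<i\le k'$. Since $z^TE/8>0.1$, it suffices to show that $z^Tu_l\ge-o(1)$.

* For $l=\mathsf A$, the product is zero if $z=g_{\mathsf B}$. Otherwise it is $\Theta(T^6)$ by (5.9).
* For $l=\mathsf B$, we have $u_l=\Theta(U/T^6)e_1^{\mathsf C}$, and $z^Te_1^{\mathsf C}=O(1/U)$ by (5.7).
* For $l=\mathsf C$, the vector $u_l$ is orthogonal to $e_3^{\mathsf D}$ and, by (5.7), has positive products with $e_1^{\mathsf D}$ and $e_2^{\mathsf D}$. The coordinates of $z$ in frame $\mathsf D$ are nonnegative.
* For $l\ge\mathsf D$, the vector $u_l$ is a positive multiple of $e_1^{l+1}$, and the coordinates of $z$ in frame $l+1$ are nonnegative.

(vii) *Removal of the old zero parameters.* Replace every value $\rho'_l=0$ with $l<k$ by $\epsilon>0$; all such $l$ satisfy $l\ge\max[1,k-m]$. Recompute the run up to $k'$ as follows. Keep the other $\rho'_l$, the products $\rho_l(1-\mu_l)$ and the rule for $b_l$. Replace each $g_{l+1}$ by its orthogonal projection onto the new plane $u_l^\perp$.

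This finite run depends continuously on $\epsilon$ at $\epsilon=0$, so all the strict inequalities proved above persist for small $\epsilon$. The columns stored at $k'$ were all created after iteration $k$, so exactly one of them is still nonzero. The perturbed run is therefore $(n+1)$-regular. □

We will use the following theorem of Azagra and Mudarra [1, Theorem 1.3]. Suppose that a family of triples $(x_i,f_i,g_i)$, possibly infinite, satisfies
$$D_{ji}:=f_j-f_i-g_i^T(x_j-x_i)\ge|g_j-g_i|^2/(2L) \tag{5.10}$$
for some $L>0$ and all $i,j$. Then there is a convex function $f$ on the whole space, with an $L$-Lipschitz gradient, such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$.

**Theorem 5.1.** *Let $N\ge3$, $m\ge3$ and $\delta_1\le1$, and let $\kappa,\delta_0,\varepsilon_1,\varepsilon_2$ be any admissible constants. There are a function $f$ that satisfies Assumption 2.1 and attains its minimum, a point $x_0$ and parameters $\beta_k,\gamma_k\ge\tilde b_k$ for which Algorithm 1 generates a sequence with*
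$$|g_k|>0.99\quad(k\ge1),\qquad\lim_kf_k>\min f .$$
*Every step satisfies (1.1) and minimizes $f$ along its line.*

**Proof.** It suffices to treat $N=3$, since $f$ can be taken independent of further variables.

(i) Let $M=T_0^{21}$, $g_0=-F/M$, $g_1=E$ and $b_0=\rho_0=\rho_0'=1$. Then $u_0=MF$, $\sigma_0\sim\mu$, and the first column is $(\sim M,0,\sim-\mu)$. Frame 1 is thus the standard basis, and $U_1=\Theta(M)$. Perform $m-3$ holding steps. All frames arise by small successive tilts, and each $u_l$, $l<k_0$, is a positive multiple of $e_1^{l+1}$. Together with Lemma 5.1, this shows that the run is $0$-regular for large $T_0$.

Apply Lemma 5.2 repeatedly. Each iteration is modified only finitely often. We obtain an infinite run in which all $\rho'_l$ are positive, (R3) holds for all indices, and
$$|g_i-E|<10^{-2}\ \ (i\ge1),\qquad F^Tu_l>0,\qquad|y_l|^2<4b_l .$$
Since $T_n=2^nT_0$, for large $T_0$ there is a constant $C$ such that
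$$\sum_{l\ge1}b_l<\frac14,\qquad|g_j-g_i|\le2\sum_{l\ge i}\sqrt{b_l}\le C\sqrt{b_i}\quad(i<j). \tag{5.11}$$

(ii) Put $x_0=0$, $f_0=0$, $x_{l+1}=x_l+b_lu_l$ and $f_{l+1}=f_l-b_l/2$. For $i<j$,
$$D_{ij}=\sum_{l=i}^{j-1}b_l\Big(\frac12+g_j^Tu_l\Big),\qquad D_{ji}=\sum_{l=i}^{j-1}b_l\Big(-\frac12-g_i^Tu_l\Big).$$
By (R3), every bracket in the first sum exceeds $1/4$. The same holds in the second sum if $i\ge1$. For $i=0$, the relations $g_0^Tu_0=-1$ and $g_0^Tu_l<0$ give $D_{j0}\ge1/2-1/8$. Thus $D_{ij},D_{ji}\ge b_i/4$ in all cases, and (5.10) follows from (5.11).

(iii) Add the triple $x_*=x_1-2E$, $f_*=-3/4$, $g_*=0$. Since $f_k\ge-5/8$, we have $D_{k*}\ge1/8$. Moreover, $D_{*0}=1/4$, and for $k\ge1$
$$D_{*k}=D_{1k}-1/4+2g_k^TE>1 .$$
The gradients are bounded, so (5.10) holds for the enlarged family with a larger $L$. The interpolating convex function attains its minimum $-3/4$ at $x_*$.

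Finally, each $s_k$ is a positive multiple of $-H_kg_k$, with $g_{k+1}^Ts_k=0$ and $f_{k+1}-f_k=\frac12g_k^Ts_k$. So the steps are exact and satisfy (1.1). □

## 6 Conclusions

For $\delta_1\le1$, Theorems 4.1 and 5.1 determine when uniform convexity can be dropped for the whole class of [13]. Every method of the class terminates or gives $\liminf|g_k|=0$ on every function satisfying Assumption 2.1 if and only if $\min[N,m]\le2$. For other $N$ and $m$, the choice (4.3) restores convergence, with rates of the same order in $k$ as the usual bounds for the gradient method. On uniformly convex functions no modification is needed, and the iteration bound is $O(K^2\ln(1/\varepsilon))$.

The example of Section 5 has an unbounded level set and uses specially chosen $\beta_k,\gamma_k$, and we do not claim that its function is twice differentiable. We have not decided whether failure can occur with a bounded level set, or with the fixed rule $\beta=\gamma=b$. The choice (4.3) has not been tested numerically.
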